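# An Elementary Analysis of the High-dimensional Improved LDA Classifier for Spiked Covariance Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The improved linear discriminant analysis (LDA) classifier of Sifaou, Kammoun and Alouini reweights the leading sample eigenvectors so as to minimize a deterministic equivalent of the misclassification rate. The proof of this equivalent imports the limiting overlaps between sample and population eigenvectors, whose standard derivation rests on the Marchenko–Pastur law and on resolvent calculus. In this work, we give a short proof that imports no limit theorem from random matrix theory. Each spike is handled separately, in a basis where the noise is bidiagonal and a geometric sequence is an approximate eigenvector. The overlap comes from summing a geometric series, and the deterministic equivalents then follow from four inner products. The convergence is almost sure, for any fixed number of spikes, any aspect ratio and any class proportions. Uniform convergence is obtained without a covering argument, and the optimal parameters follow from the Cauchy–Schwarz inequality.

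**Keywords:** Linear Discriminant Analysis, Spiked Covariance Models, High-Dimensional Data, Bidiagonalization.

## 1. Introduction

LDA is the Bayes rule for two Gaussian classes with a shared covariance matrix. When the dimension is comparable with the sample size, this matrix is poorly estimated by its sample version, and it pays to exploit any known structure. For a covariance matrix that is a finite-rank perturbation of a scaled identity, Sifaou et al. (2020a) introduced the improved LDA classifier (I-LDA), which attaches a free weight to each leading sample eigenvector. Related classifiers have since been studied in (Sifaou et al., 2020b; Li et al., 2022).

The main theorem of (Sifaou et al., 2020a), their Theorem 1, gives deterministic equivalents for the conditional mean and variance of the I-LDA score. Their Theorems 2–4 deduce the uniform convergence of the misclassification rate and the optimal weights. The difficult step is the asymptotic behavior of the sample eigenvectors, which is quoted from (Couillet and Debbah, 2011). A complete proof along these lines therefore contains a substantial part of random matrix theory.

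In this paper, we prove all four theorems, including the eigenvector step, from linear algebra and two moment bounds. We bidiagonalize the same noise matrix once for each spike. In the resulting basis, an approximate eigenvector can be written down explicitly. The other spikes are independent of this vector and hence do not disturb it. Counting eigenvalues then shows that these vectors approximate the leading eigenvectors.

The limits themselves are known. The phase transition and the outlier locations are due to Baik et al. (2005) and Baik and Silverstein (2006). Derivations of the overlaps appear in (Paul, 2007; Nadler, 2008; Benaych-Georges and Nadakuditi, 2011; Noiry, 2019), and a streamlined account is given in (Johnstone and Yang, 2018).

The closest work in terms of method is that of Bloemendal and Virág (2013, 2016) on fluctuations near the phase transition. They treat one spike as a boundary condition for a tridiagonal matrix, and $r$ spikes through a matrix with $2r+1$ diagonals. Asymptotically constant tridiagonal forms of spiked matrices are also used in (Abi Younes et al., 2025). Our individual ingredients have the following origins. The bidiagonal model and the norm bound it yields go back to Trotter (1984) and Silverstein (1985). The geometric eigenvector of a constant tridiagonal matrix with a modified corner is classical. Approximate eigenvectors were used to locate outliers by Peng (2012), and the rotational invariance of the noise part of a sample eigenvector was observed by Paul (2007). That distinct spikes decouple in the limit is also well known (Forrester, 2022, Remark 2.2). Our contribution is to combine these ideas into a proof for arbitrary rank that needs only the scalar bidiagonal model, and to shorten the passage from the eigenvectors to the classifier.

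Section 2 recalls the classifier. Section 3 states the results, with Theorems 1–4 numbered as in (Sifaou et al., 2020a). Section 4 compares the proof with existing ones and Section 5 concludes. Complete proofs are given in the appendices.

Vectors and matrices are set in boldface, $\mathbf e_k$ is the $k$-th coordinate vector, and $\|\cdot\|$ is the Euclidean or the spectral norm. The standard normal distribution function and density are $\Phi$ and $\varphi$. All limits of random quantities are almost sure, and $o(1)$ denotes a scalar or a vector whose norm tends to zero.

## 2. Linear Discriminant Analysis

For $i\in\{0,1\}$, class $\mathcal C_i$ has prior probability $\pi_i>0$ and distribution $\mathcal N(\boldsymbol\mu_i,\boldsymbol\Sigma)$ on $\mathbb R^p$, where

$$
\boldsymbol\Sigma=\sigma^2\Big(\mathbf I_p+\sum_{j=1}^r\lambda_j\mathbf v_j\mathbf v_j^T\Big)
$$

and $\mathbf v_1,\dots,\mathbf v_r$ are orthonormal. The training set consists of $n=n_0+n_1$ independent observations, $n_i$ of them from $\mathcal C_i$. Let $\overline{\mathbf x}_i$ be the class sample means and $\hat{\boldsymbol\Sigma}$ the pooled sample covariance matrix, with denominator $n-2$. Its eigenvalues are $s_1\ge s_2\ge\cdots$, with orthonormal eigenvectors $\mathbf u_1,\mathbf u_2,\dots$.

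Given weights $\mathbf w\in\mathbb R^r$ and an intercept $\theta$, set

$$
\hat{\mathbf C}^{-1}=\frac1{\sigma^2}\Big(\mathbf I_p+\sum_{j=1}^r w_j\mathbf u_j\mathbf u_j^T\Big),\qquad
\mathbf h=\hat{\mathbf C}^{-1}(\overline{\mathbf x}_0-\overline{\mathbf x}_1).
$$

A new observation $\mathbf x$ is assigned to $\mathcal C_0$ when $\big(\mathbf x-\frac{\overline{\mathbf x}_0+\overline{\mathbf x}_1}{2}\big)^T\mathbf h+\theta>0$. Given the training set, this score is Gaussian under $\mathcal C_i$, with mean $G_i+\theta$ and variance $D$, where

$$
G_i=\Big(\boldsymbol\mu_i-\frac{\overline{\mathbf x}_0+\overline{\mathbf x}_1}{2}\Big)^T\mathbf h,\qquad D=\mathbf h^T\boldsymbol\Sigma\mathbf h .
$$

The misclassification rate is therefore

$$
\epsilon(\mathbf w,\theta)=\pi_0\Phi\Big(-\frac{G_0+\theta}{\sqrt D}\Big)+\pi_1\Phi\Big(\frac{G_1+\theta}{\sqrt D}\Big).\tag{1}
$$

I-LDA uses $\theta=-\log(\pi_1/\pi_0)$. Its optimal-intercept version, OII-LDA, treats $\theta$ as a further parameter.

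## 3. Improved LDA

### 3.1. Proposed proof approach

We work in the regime of (Sifaou et al., 2020a).

**Assumption 1**

*(i) $n,p\to\infty$, with fixed positive ratios $c=p/n$, $c_0=p/n_0$ and $c_1=p/n_1$.*

*(ii) $\sigma>0$, $r$ and $\lambda_1>\cdots>\lambda_r>\sqrt c$ are fixed.*

*(iii) $\boldsymbol\mu=\boldsymbol\mu_0-\boldsymbol\mu_1$ is nonzero and $\|\boldsymbol\mu\|=\mathcal O(1)$.*

Define

$$
\alpha=\frac{\|\boldsymbol\mu\|^2}{\sigma^2},\quad
\kappa=\frac{c_0+c_1}{\alpha},\quad
a_j=\frac{1-c/\lambda_j^2}{1+c/\lambda_j},\quad
b_j=\frac{(\mathbf v_j^T\boldsymbol\mu)^2}{\|\boldsymbol\mu\|^2},\quad
\rho_j=(1+\lambda_j)\Big(1+\frac c{\lambda_j}\Big).
$$

Note that $0<a_j<1$ and $\sum_j b_j\le1$.

**Remark 1** *The condition $\boldsymbol\mu\ne\mathbf 0$ serves only to make the notation meaningful. Neither $\alpha$ nor $b_j$ has to converge, and $\alpha$ may tend to zero. The training sets for different $n$ may be coupled arbitrarily.*

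Everything we need about the sample eigenvectors is contained in the next statement, which we prove from first principles.

**Proposition 1** *Under Assumption 1, $s_j/\sigma^2\to\rho_j$ for $j=1,\dots,r$. Moreover, the signs of the $\mathbf u_j$ can be chosen so that, for every bounded deterministic sequence of vectors $\boldsymbol\nu\in\mathbb R^p$,*

$$
\boldsymbol\nu^T\mathbf u_j=\sqrt{a_j}\,\boldsymbol\nu^T\mathbf v_j+o(1),\qquad j=1,\dots,r.\tag{2}
$$

**Proof** See Appendix A. ■

### 3.2. Parameter optimization

We can now state the main theorem.

**Theorem 1** *Under Assumption 1, uniformly for $\mathbf w$ in any bounded subset of $\mathbb R^r$,*

$$
G_i-\frac12\Big[(-1)^i\alpha\,\overline G(\mathbf w)-c_0+c_1\Big]\xrightarrow{a.s.}0,\qquad
D-\Big[\alpha\,\overline D(\mathbf w)+c_0+c_1\Big]\xrightarrow{a.s.}0,
$$

*where*

$$
\overline G(\mathbf w)=1+\sum_{j=1}^r a_jb_jw_j,\qquad
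\overline D(\mathbf w)=1+\sum_{j=1}^r b_j\Big[\lambda_j+2a_j(1+\lambda_j)w_j+a_j(1+\lambda_ja_j)w_j^2\Big].
$$

**Proof** See Appendix B. ■

Substituting these equivalents into (1) and writing $\eta=(c_0-c_1-2\theta)/\alpha$ gives

$$
\overline\epsilon(\mathbf w,\theta)=
\pi_0\Phi\left(-\frac{\sqrt\alpha}{2}\,\frac{\overline G(\mathbf w)-\eta}{\sqrt{\overline D(\mathbf w)+\kappa}}\right)
+\pi_1\Phi\left(-\frac{\sqrt\alpha}{2}\,\frac{\overline G(\mathbf w)+\eta}{\sqrt{\overline D(\mathbf w)+\kappa}}\right).\tag{3}
$$

For $\theta=-\log(\pi_1/\pi_0)$, this is equation (17) of (Sifaou et al., 2020a). There $c_i$ is written as $c/\pi_i$, which corresponds to $\pi_i=n_i/n$.

**Theorem 2** *Under Assumption 1, for every bounded set $\mathcal W\subset\mathbb R^r$,*

$$
\sup_{\mathbf w\in\mathcal W,\ \theta\in\mathbb R}\big|\epsilon(\mathbf w,\theta)-\overline\epsilon(\mathbf w,\theta)\big|\xrightarrow{a.s.}0 .
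$$

**Proof** See Appendix B. ■

To describe the optimal weights, let

$$
\omega_j=\frac{a_jb_j}{1+\lambda_ja_j},\qquad
\beta=\Big(\sum_{j=1}^r\omega_j\Big)^{1/2},
$$

$$
d=1-\sum_{j=1}^r\omega_j(1+\lambda_j),\qquad
b=1+\kappa+\sum_{j=1}^r\big[\lambda_jb_j-\omega_j(1+\lambda_j)^2\big].
$$

If $\beta=0$, then (3) does not depend on $\mathbf w$ and all weights are optimal.

**Theorem 3** *Let $\theta=-\log(\pi_1/\pi_0)$ and $\beta>0$. If $u^\star$ minimizes*

$$
\tilde g(u)=\pi_0\Phi\Big(-\frac{\sqrt\alpha}2\,\frac{\beta u+d-\eta}{\sqrt{u^2+b}}\Big)+\pi_1\Phi\Big(-\frac{\sqrt\alpha}2\,\frac{\beta u+d+\eta}{\sqrt{u^2+b}}\Big),
$$

*then $\overline\epsilon(\cdot,\theta)$ is minimized over $\mathbb R^r$ by*

$$
w_j^\star=\frac{u^\star/\beta-1-\lambda_j}{1+\lambda_ja_j},\qquad j=1,\dots,r.\tag{4}
$$

*Every minimizer has this form in the coordinates with $b_j>0$. When $\pi_i=n_i/n$, a minimizer $u^\star$ exists.*

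**Proof** See Appendix C. ■

### 3.3. Improved LDA with optimal intercept

When the intercept is free, the remaining scalar minimization can be solved explicitly.

**Theorem 4** *The function $\overline\epsilon$ is minimized over $\mathbb R^r\times\mathbb R$ by*

$$
w_j^\star=\frac{b/d-1-\lambda_j}{1+\lambda_ja_j},\qquad
\theta^\star=\frac{c_0-c_1}2-\frac bd\log\frac{\pi_1}{\pi_0}.\tag{5}
$$

*The minimizer is unique, apart from the weights $w_j$ with $b_j=0$, which have no effect on $\overline\epsilon$.*

**Proof** See Appendix C. ■

**Remark 2** *In the notation of (Sifaou et al., 2020a), $\gamma_j/\alpha_j=1/(1+\lambda_ja_j)$, $\beta_j=(1+\lambda_j)/(1+\lambda_ja_j)$ and $\gamma_j^2/\alpha_j=\omega_j$. The weights in (4) and (5) are thus those of their equations (18) and (23).*

## 4. Comparison with Existing Proofs

Table 1 compares our argument with the existing one. For the eigenvector step, which Sifaou et al. (2020a) quote, we take as reference the first-order part of (Johnstone and Yang, 2018). It is the most direct proof known to us that gives almost sure convergence for several spikes.

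Table 1: Ingredients of the existing and the proposed proofs.

| Step | Existing proof | Proposed proof |
|---|---|---|
| Noise spectrum | Marchenko–Pastur law and convergence of the largest eigenvalue | Entries of a bidiagonal matrix |
| Outliers | Schur complement, quadratic forms in the resolvent, inversion of a Stieltjes transform | An explicit vector and an eigenvalue count |
| Overlaps | Resolvent and its square at a random eigenvalue, eigenvector perturbation lemma, a second spectral integral | The norm of the same vector |
| Theorem 1 | Term-by-term expansion and the trace lemma | Four inner products |
| Theorem 2 | Lattice covering, written out for balanced classes | A Lipschitz bound, for all class proportions |
| Theorems 3 and 4 | Polar coordinates and differentiation of the error after optimizing the intercept | One substitution and Cauchy–Schwarz |

The two simplifications are independent. A reader who accepts Proposition 1 as known needs only Appendix B in place of Appendices A and D of (Sifaou et al., 2020a). Our Appendix A then removes the dependence on random matrix limit theorems.

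The argument uses Gaussianity, which is a hypothesis of all four theorems. Resolvent methods also apply to non-Gaussian data, an extension that Sifaou et al. (2020a) mention informally and that we do not address.

## 5. Conclusion

We have given a self-contained proof of the deterministic equivalents and the optimal parameters of the improved LDA classifier. The spectral quantities in these results all come from a geometric sequence with ratio $\sqrt c/\lambda_j$. The condition $\lambda_j>\sqrt c$ makes it square summable, its recurrence gives the outlier $\rho_j$, and its norm gives the overlap $a_j$. Since Proposition 1 does not involve the classifier, it can also serve in other Gaussian shrinkage problems with distinct spikes above the threshold.

## Appendix A. Proof of Proposition 1

Dividing the data by $\sigma$ changes none of $\mathbf u_j$, $G_i$, $D$, $\alpha$ and $b_j$, so we take $\sigma=1$ from now on. Put $m=n-2$ and $q=p-r$.

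For each class, multiply the $p\times n_i$ matrix with columns $\mathbf x_\ell-\boldsymbol\mu_i$ on the right by an orthogonal matrix whose first column has all entries $1/\sqrt{n_i}$. The new columns are again independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors. The first is $\sqrt{n_i}(\overline{\mathbf x}_i-\boldsymbol\mu_i)$, and the outer products of the others sum to the scatter matrix of the class. This gives the usual representation

$$
\overline{\mathbf x}_i-\boldsymbol\mu_i=\boldsymbol\Sigma^{1/2}\mathbf g_i,\qquad
\hat{\boldsymbol\Sigma}=\mathbf X\mathbf X^T,\qquad \mathbf X=\boldsymbol\Sigma^{1/2}\mathbf Z,\tag{6}
$$

where $\mathbf g_0,\mathbf g_1,\mathbf Z$ are independent, $\mathbf g_i\sim\mathcal N(\mathbf 0,\mathbf I_p/n_i)$, and $\mathbf Z\in\mathbb R^{p\times m}$ has i.i.d. $\mathcal N(0,1/m)$ entries.

We use two facts, both of which follow from Markov's inequality and the Borel–Cantelli lemma.

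**(F1)** For a family of $\mathcal O(n)$ chi-square variables $\chi_k^2$ with $k=\mathcal O(n)$, we have $\max|\chi^2_k-k|/n\to0$. Indeed, $\mathbb E(\chi_k^2-k)^6=\mathcal O(n^3)$, so the maximum exceeds a fixed $\delta>0$ with probability $\mathcal O(n^{-2})$.

**(F2)** Let $\mathbf g\in\mathbb R^k$ have a rotation-invariant law, with $k$ of order $n$, and let $\boldsymbol\nu$ be independent of $\mathbf g$. Then $\boldsymbol\nu^T\mathbf g=o(1)\|\boldsymbol\nu\|\|\mathbf g\|$. Indeed, when both vectors are nonzero, the cosine of their angle has fourth moment $3/(k(k+2))$.

The following lemma treats one spike.

**Lemma 1** *Let $\mathbf N\in\mathbb R^{q\times m}$ and $\mathbf z\in\mathbb R^m$ be independent, with i.i.d. $\mathcal N(0,1/m)$ entries. Let $\lambda>\sqrt c$ and $\rho=(1+\lambda)(1+c/\lambda)$. Then $\|\mathbf N\|\le1+\sqrt c+o(1)$, and there is a vector $\mathbf y$, depending only on $(\mathbf N,\mathbf z)$, such that*

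$$
\mathbf N^T\mathbf N\mathbf y+(1+\lambda)\mathbf z=\rho\,\mathbf y+o(1),\qquad
\mathbf z^T\mathbf y\to1,\qquad
\|\mathbf y\|^2\to\frac1{1-c/\lambda^2}.\tag{7}
$$

**Proof** Multiply $\mathbf N$ on the right by an orthogonal matrix, determined by $\mathbf z$, whose first column is $\mathbf z/\|\mathbf z\|$. By independence, the entries remain i.i.d. Gaussian. Now apply two reflections.

- The first acts on the rows and turns the first column into $(B_{11},0,\dots,0)^T$, with $B_{11}\ge0$. It depends only on that column, so the other columns remain i.i.d. Gaussian.
- The second acts on columns $2,\dots,m$ and turns the rest of the first row into $(B_{12},0,\dots,0)$, with $B_{12}\ge0$. It depends only on that row, so the lower right $(q-1)\times(m-1)$ block remains i.i.d. Gaussian.

Repeat these two steps inside that block until the rows or the columns run out. We obtain orthogonal matrices $\mathbf U,\mathbf V$ with $\mathbf V\mathbf e_1=\mathbf z/\|\mathbf z\|$ such that $\mathbf B=\mathbf U^T\mathbf N\mathbf V$ is upper bidiagonal and nonnegative, with

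$$
mB_{kk}^2\sim\chi^2_{q-k+1},\qquad mB_{k,k+1}^2\sim\chi^2_{m-k}
$$

whenever these entries exist. By (F1),

$$
\|\mathbf N\|\le\max_kB_{kk}+\max_kB_{k,k+1}\le\sqrt c+1+o(1),
$$

and $B_{kk}\to\sqrt c$, $B_{k,k+1}\to1$ for each fixed $k$. Hence the tridiagonal matrix $\mathbf B^T\mathbf B$ has bounded entries and converges entrywise to

$$
\begin{pmatrix}
c&\sqrt c&&\\
\sqrt c&1+c&\sqrt c&\\
&\sqrt c&1+c&\ddots\\
&&\ddots&\ddots
\end{pmatrix}.
$$

Let $t=\sqrt c/\lambda<1$ and $\mathbf f=(1,t,\dots,t^{m-1})^T$. The identities

$$
c+\sqrt c\,t+(1+\lambda)=\rho,\qquad \frac{\sqrt c}{t}+(1+c)+\sqrt c\,t=\rho
$$

show that each fixed coordinate of $\mathbf B^T\mathbf B\mathbf f+(1+\lambda)\mathbf e_1-\rho\,\mathbf f$ tends to zero. Its $k$-th coordinate is $\mathcal O(t^k)$, uniformly in $k$ and in large $n$, so its norm tends to zero by dominated convergence.

Take $\mathbf y=\mathbf V\mathbf f$. Since $\|\mathbf z\|\to1$ by (F1), multiplying by $\mathbf V$ gives the first relation in (7). Finally, $\mathbf z^T\mathbf y=\|\mathbf z\|\to1$ and $\|\mathbf y\|^2=\|\mathbf f\|^2\to1/(1-t^2)$. ■

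*Approximate eigenvectors.* Choose coordinates in which $\mathbf v_j=\mathbf e_j$. Let $\mathbf z_1^T,\dots,\mathbf z_r^T$ be the first $r$ rows of $\mathbf Z$, and let $\mathbf N$ consist of the other rows. The matrix

$$
\mathbf K=\mathbf X^T\mathbf X=\mathbf N^T\mathbf N+\sum_{k=1}^r(1+\lambda_k)\mathbf z_k\mathbf z_k^T
$$

has the same nonzero eigenvalues as $\hat{\boldsymbol\Sigma}$, so we also write $s_1\ge\dots\ge s_m$ for its eigenvalues.

Let $\mathbf y_j$ be the vector that Lemma 1 associates with $(\mathbf N,\mathbf z_j,\lambda_j)$. For $k\ne j$, it is independent of $\mathbf z_k$. By (F2) and (7), with $\delta_{jk}$ the Kronecker delta,

$$
\mathbf z_k^T\mathbf y_j\to\delta_{jk},\qquad\text{and hence}\qquad \mathbf K\mathbf y_j=\rho_j\mathbf y_j+o(1).\tag{8}
$$

*Counting eigenvalues.* On the subspace orthogonal to $\mathbf z_1,\dots,\mathbf z_r$, the quadratic forms of $\mathbf K$ and $\mathbf N^T\mathbf N$ agree. The min-max principle gives

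$$
s_{r+1}\le\|\mathbf N\|^2\le(1+\sqrt c)^2+o(1).
$$

On the other hand, $\rho_1>\dots>\rho_r>(1+\sqrt c)^2$, because $1+c+\lambda+c/\lambda$ is strictly increasing for $\lambda\ge\sqrt c$.

Let $\boldsymbol\psi_1,\dots,\boldsymbol\psi_m$ be orthonormal eigenvectors of $\mathbf K$, chosen as measurable functions of $\mathbf K$. By (8),

$$
\sum_{k=1}^m(s_k-\rho_j)^2(\boldsymbol\psi_k^T\mathbf y_j)^2\to0 .\tag{9}
$$

As $\|\mathbf y_j\|\ge1$, each of the $r$ distinct numbers $\rho_j$ lies within $o(1)$ of an eigenvalue. Only $s_1,\dots,s_r$ are large enough, so $s_j\to\rho_j$ for every $j\le r$. The eigenvalues $s_k$ with $k\neq j$ therefore stay uniformly away from $\rho_j$, and (9) shows that the component of $\mathbf y_j$ orthogonal to $\boldsymbol\psi_j$ tends to zero. Thus, for a suitable sign,

$$
\pm\boldsymbol\psi_j=\sqrt{1-c/\lambda_j^2}\;\mathbf y_j+o(1).
$$

*Overlaps.* With the same sign, take $\mathbf u_j=\pm\mathbf X\boldsymbol\psi_j/\sqrt{s_j}$. By (8), for $k\le r$,

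$$
\mathbf v_k^T\mathbf u_j=\pm\sqrt{\frac{1+\lambda_k}{s_j}}\;\mathbf z_k^T\boldsymbol\psi_j
\;\longrightarrow\;\delta_{jk}\sqrt{\frac{(1+\lambda_j)(1-c/\lambda_j^2)}{\rho_j}}=\delta_{jk}\sqrt{a_j}.
$$

The last $q$ coordinates of $\mathbf u_j$ form the vector $\pm\mathbf N\boldsymbol\psi_j/\sqrt{s_j}$. Replacing $\mathbf N$ by $\mathbf O\mathbf N$, for a fixed orthogonal matrix $\mathbf O$, preserves the law of $\mathbf Z$ and leaves $\mathbf K$ unchanged. So $\mathbf N\boldsymbol\psi_j$ has a rotation-invariant law, and by (F2) these coordinates contribute $o(1)$ to $\boldsymbol\nu^T\mathbf u_j$. This proves (2). ■

## Appendix B. Proof of Theorems 1 and 2

*Theorem 1.* Let $\boldsymbol\xi_i=\overline{\mathbf x}_i-\boldsymbol\mu_i=\boldsymbol\Sigma^{1/2}\mathbf g_i$. By (F1), (F2) and the independence in (6),

$$
\|\boldsymbol\xi_i\|^2=\|\mathbf g_i\|^2+\sum_j\lambda_j(\mathbf v_j^T\mathbf g_i)^2\to c_i,
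$$

$$
\boldsymbol\nu^T\boldsymbol\xi_i=(\boldsymbol\Sigma^{1/2}\boldsymbol\nu)^T\mathbf g_i\to0\quad\text{for }\boldsymbol\nu\in\{\boldsymbol\mu,\mathbf v_j,\mathbf u_j,\boldsymbol\xi_{1-i}\}.
$$

Put $t_j=\mathbf v_j^T\boldsymbol\mu$, so that $t_j^2=\alpha b_j$. Proposition 1 gives $\boldsymbol\mu^T\mathbf u_j=\sqrt{a_j}\,t_j+o(1)$ and $\mathbf v_k^T\mathbf u_j\to\sqrt{a_j}\,\delta_{jk}$. Since $\overline{\mathbf x}_0-\overline{\mathbf x}_1=\boldsymbol\mu+\boldsymbol\xi_0-\boldsymbol\xi_1$, we get

$$
\mathbf h=\boldsymbol\mu+\sum_jw_j\sqrt{a_j}\,t_j\mathbf u_j+\boldsymbol\xi_0-\boldsymbol\xi_1+o(1),
$$

and therefore

$$
\begin{aligned}
\boldsymbol\mu^T\mathbf h&=\alpha\,\overline G(\mathbf w)+o(1),\\
\boldsymbol\xi_i^T\mathbf h&=(-1)^ic_i+o(1),\\
\mathbf v_j^T\mathbf h&=t_j(1+a_jw_j)+o(1),\\
\mathbf h^T\mathbf h&=\alpha\Big[1+\sum_ja_jb_j(2w_j+w_j^2)\Big]+c_0+c_1+o(1).
\end{aligned}
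$$

Insert these into the exact identities

$$
G_i=\tfrac12\big((-1)^i\boldsymbol\mu-\boldsymbol\xi_0-\boldsymbol\xi_1\big)^T\mathbf h,\qquad
D=\mathbf h^T\mathbf h+\sum_j\lambda_j(\mathbf v_j^T\mathbf h)^2 .
$$

Both limits follow, because

$$
\overline D(\mathbf w)=1+\sum_ja_jb_j(2w_j+w_j^2)+\sum_j\lambda_jb_j(1+a_jw_j)^2.\tag{10}
$$

Every error term is a polynomial in $\mathbf w$ of degree at most two whose coefficients tend to zero. The convergence is thus uniform on bounded sets. ■

*Theorem 2.* By (10), $\overline D\ge1-\sum_ja_jb_j>0$. Hence, for large $n$, both $D$ and its equivalent exceed $y_0=(c_0+c_1)/2$ on all of $\mathcal W$. The map $(x,y)\mapsto\Phi(x/\sqrt y)$ is Lipschitz on $\mathbb R\times[y_0,\infty)$, since $\varphi(z)$ and $z\varphi(z)$ are bounded. Applying Theorem 1 to the two terms of (1) gives the result, uniformly in $\theta$. ■

## Appendix C. Proof of Theorems 3 and 4

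In the variables $x_j=(1+\lambda_ja_j)w_j+1+\lambda_j$, completing the square gives

$$
\overline G=d+\sum_j\omega_jx_j,\qquad \overline D+\kappa=b+\sum_j\omega_jx_j^2.\tag{11}
$$

Taking all $x_j=0$ and recalling that $\overline D>0$ shows that $b>0$. Since $a_j<1$, we have $\omega_j(1+\lambda_j)\le b_j$, strictly when $b_j>0$. As $\sum_jb_j\le1$, it follows that $d>0$.

*Theorem 3.* Given $\mathbf w$, let $u=(\sum_j\omega_jx_j^2)^{1/2}$. The Cauchy–Schwarz inequality gives $\sum_j\omega_jx_j\le\beta u$. By (3) and (11), $\overline\epsilon(\mathbf w,\theta)\ge\tilde g(u)$, with equality exactly when $x_j=u/\beta$ for all $j$ with $b_j>0$. Conversely, for any real $u$, the choice $x_1=\dots=x_r=u/\beta$ attains $\tilde g(u)$. This proves (4) and the description of all minimizers.

For existence, note that $\tilde g(|u|)\le\tilde g(u)$, so only $u\ge0$ matters. As $u\to\infty$,

$$
\tilde g(u)=\tilde g(\infty)-C\,\frac{d+(\pi_1-\pi_0)\eta}{u}+\mathcal O(u^{-2}),\qquad C=\frac{\sqrt\alpha}2\,\varphi\Big(\frac{\sqrt\alpha\,\beta}2\Big)>0 .
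$$

If $\pi_i=n_i/n$, then $\alpha\eta=c/\pi_0-c/\pi_1+2\log(\pi_1/\pi_0)$ has the sign of $\pi_1-\pi_0$. The continuous function $\tilde g$ then takes values below its limit at infinity, so it attains its minimum. ■

*Theorem 4.* Write (3) as

$$
\overline\epsilon=\pi_0\Phi(\tau-\Delta)+\pi_1\Phi(-\tau-\Delta),\qquad
\Delta=\frac{\sqrt\alpha\;\overline G}{2\sqrt{\overline D+\kappa}},\qquad
\tau=\frac{\sqrt\alpha\;\eta}{2\sqrt{\overline D+\kappa}} .
$$

For every $\mathbf w$, the variable $\tau$ ranges over $\mathbb R$ as $\theta$ does. For every $\tau$, the error is strictly decreasing in $\Delta$. We may therefore maximize $\Delta$ first. By (11) and the Cauchy–Schwarz inequality,

$$
\overline G=\frac d{\sqrt b}\,\sqrt b+\sum_j\sqrt{\omega_j}\,\big(\sqrt{\omega_j}\,x_j\big)\le\sqrt{\frac{d^2}b+\beta^2}\;\sqrt{\overline D+\kappa},
$$

with equality exactly when $x_j=b/d$ for all $j$ with $b_j>0$. This gives $\mathbf w^\star$. At this point $\Delta>0$ and $(\overline D+\kappa)/\overline G=b/d$.

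Finally, $\partial\overline\epsilon/\partial\tau=\varphi(\tau+\Delta)\,(\pi_0e^{2\Delta\tau}-\pi_1)$. For $\Delta>0$, the unique minimum in $\tau$ is at $2\Delta\tau=\log(\pi_1/\pi_0)$, that is, at

$$
\theta(\mathbf w)=\frac{c_0-c_1}2-\frac{\overline D(\mathbf w)+\kappa}{\overline G(\mathbf w)}\log\frac{\pi_1}{\pi_0}.
$$

Evaluating at $\mathbf w^\star$ gives $\theta^\star$. Since $(\mathbf w^\star,\theta(\mathbf w^\star))$ is a joint minimizer, $\mathbf w^\star$ also minimizes $\overline\epsilon(\mathbf w,\theta(\mathbf w))$, which is the objective (22) of (Sifaou et al., 2020a). ■
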